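# THE CRITICAL NUMBER OF BLOCKS IN SELECTIVE INERTIAL PROJECTION SCHEMES FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** *The selective inertial block-iterative schemes of Anh solve strongly monotone variational inequalities without bounded regularity, using a fixed number of blocks between two descent steps. We study how fast this number $s_k$ may grow, relative to the descent parameter $t_k$, when the mappings are metric projections onto $m$ closed convex sets. Strong convergence persists if $s_k=o(t_k^{-1-2/(m-1)})$. Conversely, let $m$ be sufficiently large and let $t_k$ decrease regularly, for example $t_k=(k+2)^{-a}$ with $0<a\le1$. If $s_k\ge t_k^{-1-K(\log m)^4/m}$, with $K$ an absolute constant, we construct sets in $\ell^2$ and blocks for which the iterates do not converge to the solution even weakly. The construction also shows that, for arbitrarily large $s$, a product of $s$ orthogonal projections onto $m$ subspaces can move a unit vector a distance at least one while losing only $O(s^{-1+K(\log m)^4/m})$ of its norm.*

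**Key words:** Metric projection · variational inequality · block-iterative scheme · lower bound.

**2010 AMS Classification:** 46C05, 47H09, 47J25, 65J99.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $L=\{1,\dots,m\}$ with $m\ge2$. The sets $C_i\subset H$, $i\in L$, are closed and convex and have a common point, and $P_i$ is the metric projection onto $C_i$. Given an $\eta$-strongly monotone, $l$-Lipschitz mapping $F$, we look for the unique point

$$p_*\in C:=\cap_{i\in L}C_i\quad\text{with}\quad\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in C.\tag{1.1}$$

Yamada's method [17] alternates a feasibility step with a descent step of size proportional to $t_k$, where

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

Cegielski and Zalas [6] selected the mapping with the largest residual, under regularity assumptions on the mappings and their fixed point sets. Buong [4] treated block-iterative schemes without those assumptions, and Anh [2] added selection and inertia. In [2], every iteration passes through $s$ blocks covering $L$. The blocks may overlap and change with $k$, but $s$ is fixed. Bounded lengths are also standard for related dynamic methods [3, 5, 7, 8].

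Since the descent steps shrink, it is natural to allow more feasibility steps between them, that is, to replace $s$ by $s_k\to\infty$. In the iterations that matter for the convergence proof, the squared lengths of these steps add up to $O(t_k)$. The Cauchy–Schwarz inequality therefore permits $s_k=o(1/t_k)$. To go further, one must know how far $s$ projections can move a point when the sum $E$ of the squared steps is small.

With $s$ different lines in a plane, a unit vector can be turned through a right angle with $E=O(1/s)$. Paszkiewicz [14] discovered that $E$ can be made arbitrarily small with a fixed number of subspaces. His construction and its refinements [11, 12], which are the closest earlier work to ours, show that the weak convergence theorem of Amemiya and Ando [1] has no norm version. They use successively chosen, rapidly growing powers and give no polynomial bound on $s$ in terms of $1/E$.

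We show that a fixed large number of subspaces is almost as efficient as $s$ different lines, and we determine the loss in the exponent up to logarithmic factors. For (1.1), this has the following consequence. Fix $t_k=(k+2)^{-a}$ with $0<a\le1$. Let $\beta_m$ be the supremum of those $\beta$ for which $s_k=\lceil t_k^{-\beta}\rceil$ guarantees strong convergence for all data and all choices of blocks. Then

$$1+\frac2{m-1}\le\beta_m\le1+\frac{K(\log m)^4}{m}.\tag{1.2}$$

The first inequality holds for all $m\ge2$, and the second for all sufficiently large $m$.

Section 2 collects auxiliary facts. Both bounds are proved in Section 3. Section 4 treats orthogonal projections and the relaxed projections used in the experiments of [2].

## 2. Preliminaries

Logarithms are to base 2. The letter $K$ denotes absolute constants, which may change from line to line. If $D$ is closed and convex and $y\in D$, then

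$$\langle x-P_Dx,y-P_Dx\rangle\le0,\qquad\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2.\tag{2.1}$$

A real symmetric kernel is called *positive* if all its finite restrictions are positive semidefinite matrices, that is, Gram matrices.

**Lemma 2.1** ([17]) *For $0<\tau\le\eta/l^2$, the mapping $I-\tau F$ is Lipschitz with constant $1-\tau\eta/2$.*

**Lemma 2.2** ([16]) *Suppose $0\le a_{k+1}\le(1-b_k)a_k+b_kc_k$, where $b_k\in(0,1)$, $\sum b_k=\infty$ and $\limsup c_k\le0$. Then $a_k\to0$.*

**Lemma 2.3** *Let $D$ be closed and convex, let $z'\in D$, and suppose $\langle z-z',y-z'\rangle\le e$ for all $y\in D$. Then, for every $x$,*

$$\|P_Dx-z'\|^2\le\|x-z\|^2+2e.$$

*Proof.* Put $x'=P_Dx$. Add the hypothesis with $y=x'$ to the first inequality of (2.1) with $y=z'$. This gives $\|x'-z'\|^2\le\langle x-z,x'-z'\rangle+e$, and the claim follows. □

**Lemma 2.4** *Let $\Gamma_j$ be finite sets of vectors, indexed by the positive integers or by a cycle of length at least six. Suppose $\Gamma_j$ contains nonzero vectors $v_j,v_j'$ with*

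$$\|v_j'\|=\|v_{j+1}\|,\qquad|\langle v_j,v_j'\rangle|\le\tfrac12\|v_j\|\|v_j'\|.$$

*Then the spans of the $\Gamma_j$ embed by linear isometries in one separable Hilbert space so that $v_j'=v_{j+1}$. Moreover, $v_i\perp v_j$ for indices at distance at least two, and $\Gamma_i\perp\Gamma_j$ for indices at distance at least three.*

*Proof.* After normalization, the required Gram matrix of the $v_j$ is diagonally dominant, hence positive semidefinite. Realize it. Then, for each $j$, place the orthogonal complement of $\{v_j,v_j'\}$ in $\operatorname{span}\Gamma_j$ in a new orthogonal summand. □

## 3. Main results

We consider the schemes of [2] for metric projections, with a variable number of blocks. Fix $\varepsilon\in(0,1/2)$.

**Main scheme:**

**St.0** Take $x^{-1},x^0\in H$, parameters $t_k$ satisfying (t), and integers $s_k\ge1$.

**St.1** Put $u^k=x^k+\theta_k(x^k-x^{k-1})$, where $\theta_k\ge0$ and $\theta_k\|x^k-x^{k-1}\|=o(t_k)$.

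**St.2** Take nonempty blocks $L_1^k,\dots,L_{s_k}^k$ with union $L$. Starting from $y^{k,0}=u^k$, put $y^{k,j}=P_iy^{k,j-1}$, where $i\in L_j^k$ maximizes $\|P_iy^{k,j-1}-y^{k,j-1}\|$. Write $y^k=y^{k,s_k}$.

**St.3** With $\mu_k$ in a fixed compact subinterval of $(0,\infty)$, use one of the rules

$$x^{k+1}=(I-\alpha_kt_k\mu_kF)y^k,\qquad\alpha_k\in[\varepsilon,1],\tag{3.1}$$

$$x^{k+1}=(1-\alpha_k)(I-t_k\mu_kF)x^k+\alpha_ky^k,\qquad\alpha_k\in[\varepsilon,1-\varepsilon].\tag{3.2}$$

**Remark 1.** These are rules (3.27) and (3.2) of [2]. The adaptive quotients $\mu_k$ used there lie in $[\eta/l^2,1/\eta]$, so they are covered. In (3.2) we keep $\alpha_k$ away from 1, where the descent term disappears.

We begin with an improvement on the Cauchy–Schwarz bound. Comparing iterates with a point close to all the sets is an idea found in Jones [10] and Sakai [15].

**Lemma 3.1** *Let $x_j=P_{i_j}x_{j-1}$, $1\le j\le s$, where at most $m\ge1$ different sets are used. Put*

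$$r=\max_j\|x_j-x_0\|,\qquad\ell=\sum_j\|x_j-x_{j-1}\|,\qquad E=\sum_j\|x_j-x_{j-1}\|^2.$$

*There are constants $K_m,K_m'$, depending only on $m$, such that*

$$r^{m+1}\le K_m\ell^{m-1}E,\qquad r^2\le K_m's^{(m-1)/(m+1)}E.\tag{3.3}$$

*Proof.* The second inequality follows from the first because $\ell^2\le sE$. We prove the first by induction. For $m=1$ we have $r^2=E$.

Let $m\ge2$, and truncate the sequence so that $r=\|x_s-x_0\|>0$. Cut it into consecutive pieces, ending each piece as soon as it has used all $m$ sets. Only the last piece can be incomplete. Let $r_a,\ell_a,E_a$ be the three quantities for piece $a$. Without its final step, a piece uses at most $m-1$ sets. Hence

$$r_a^m\le A\ell_a^{m-2}E_a,\qquad A=(K_{m-1}^{1/m}+1)^m.$$

If some $r_a\ge r/2$, the claim follows from $r\le\ell$.

Otherwise, consider the pieces up to and including the first one that ends at distance at least $r/2$ from $x_0$. For these pieces, $\sum r_a\ge r/2$. The starting point $y$ of each satisfies $\|x_s-y\|>r/2$. Such a piece is therefore not the last one, so $y$ is within $r_a$ of every set. By (2.1),

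$$\|x_j-y\|^2-\|x_{j-1}-y\|^2\le2\langle x_j-x_{j-1},P_{i_j}y-y\rangle\le2r_a\|x_j-x_{j-1}\|.$$

Summing from $y$ to $x_s$ gives $r_a\ge r^2/(8\ell)$. Hölder's inequality now yields

$$\frac r2\Big(\frac{r^2}{8\ell}\Big)^{1/(m-1)}\le\sum r_a^{m/(m-1)}\le(A\ell^{m-2}E)^{1/(m-1)}.$$

This is the claim, with $K_m=2^{m+2}A$. □

**Theorem 3.2** *If $t_ks_k^{(m-1)/(m+1)}\to0$, then every sequence generated by the main scheme converges strongly to $p_*$.*

*Proof.* For (3.1), put $\gamma_k=\alpha_kt_k\mu_k$ and $v^k=y^k$. For (3.2), put $\gamma_k=(1-\alpha_k)t_k\mu_k$ and $v^k=x^k$. In both cases $\gamma_k/t_k$ lies between two positive constants. By Lemma 2.1, for large $k$,

$$\|x^{k+1}-p_*\|\le(1-\eta\gamma_k/2)\|x^k-p_*\|+O(\gamma_k).$$

Thus all the iterates are bounded.

Let $E_k=\sum_j\|y^{k,j}-y^{k,j-1}\|^2$. By (2.1) and St.1,

$$\|y^k-p_*\|^2\le\|x^k-p_*\|^2-E_k+o(t_k).$$

Strong monotonicity gives

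$$\|(I-\tau F)v-p_*\|^2\le(1-2\eta\tau)\|v-p_*\|^2+2\tau\langle Fp_*,p_*-v\rangle+\tau^2\|Fv\|^2.$$

Combining these, and using convexity of the squared norm for (3.2), we get for large $k$

$$\|x^{k+1}-p_*\|^2\le(1-2\eta\gamma_k)\|x^k-p_*\|^2+\gamma_kc_k,\tag{3.4}$$

where

$$c_k=2\langle Fp_*,p_*-v^k\rangle-\frac{\varepsilon E_k}{2\gamma_k}+o(1).$$

So far, no condition on $s_k$ has been used.

Suppose $c_k\ge c>0$ along a subsequence. Along it $E_k=O(t_k)$, so Lemma 3.1 gives $\max_j\|y^{k,j}-u^k\|\to0$. Each $i$ belongs to some block $L_j^k$, and the selection rule gives

$$\operatorname{dist}(y^{k,j-1},C_i)\le\|y^{k,j}-y^{k,j-1}\|.$$

Therefore $\operatorname{dist}(v^k,C_i)\to0$ for every $i$, and the weak cluster points of this subsequence of $v^k$ lie in $C$. By (1.1), this contradicts $c_k\ge c$. Hence $\limsup c_k\le0$, and Lemma 2.2 applies. □

We turn to the opposite bound. We seek a polygon with coloured edges, each almost orthogonal to all vertices of its own colour. Such edges behave like projection steps that lose almost no norm. We first construct kernels with the corresponding exact property, ignoring positivity, and then restore positivity at a small cost.

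A *colouring of depth $d$* assigns colours to the $2^d$ closed dyadic cells of $\mathbb T=\mathbb R/\mathbb Z$. A continuous function on $\mathbb T^2$ is *flat* for the colouring if it is constant on each product of two cells of the same colour. The constant may depend on the two cells.

Let $B$ be a sufficiently large power of two, and put

$$\nu=\frac{\log B}{B},\qquad e(x)=\exp(2\pi\mathrm ix),\qquad\Phi_\xi(x,y)=\cos2\pi\xi(x-y).$$

For an integer $\lambda\ge1$, let $w(\xi)=(1+|\xi|/\lambda)^{1-\nu}$. For functions of one and two variables, define

$$\|f\|_\lambda=\sum_\xi|\hat f(\xi)|w(\xi),\qquad\|G\|_\lambda=\sum_{\xi,\xi'}|\hat G(\xi,\xi')|w(\xi)w(\xi').$$

These norms dominate the supremum norm, and $\|f(x)g(y)\|_\lambda=\|f\|_\lambda\|g\|_\lambda$.

**Lemma 3.3** *Let $d\ge B^4$ be a power of two, and put $\lambda_*=2^{d-d/B-9}$. There is a colouring of depth $d$, with at most $145B(\log B)^3$ colours, that has the following property. For every integer $1\le\lambda\le\lambda_*$, there is a real symmetric flat kernel*

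$$G_\lambda=\Phi_\lambda+\frac\lambda{\Lambda-\lambda}\Phi_{\Lambda-\lambda}+D_\lambda,\qquad\|D_\lambda\|_\lambda\le\frac1{400},\tag{3.5}$$

*where $\Lambda$ is the power of two in $[2^8\lambda,2^9\lambda)$.*

*Proof.* **Step 1: the colouring.** We first describe how to *merge* colourings $c_1,\dots,c_r$ whose colours are strings of $\kappa$ bits. The encoding is a cover-free family, as in Linial's colour reduction [13].

Let $q$ be the least power of two with $q\ge r\kappa^2$. Group the cells of a sufficiently large depth into consecutive *runs* of $q$ cells. Label $r\kappa^2$ of the positions in a run by the triples $(i,j,j')$ with $i\le r$ and $j,j'\le\kappa$, in the same way for all runs. The new colour of a cell in position $(i,j,j')$ consists of this triple and of bits $j,j'$ of its $c_i$-colour. Unlabelled positions get one spare colour. There are at most $4r\kappa^2+1$ new colours.

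Now form a tree of colourings.

- The leaf $b$ has depth $b+B$ and colours each cell by its number modulo $2^B$.
- For a power of two $\ell\ge B^2$, the node $(b,\ell)$ has depth $b+2\ell$ and lies above the leaves $b,\dots,b+\ell-1$. If $\ell<B^3$, it merges these leaves. Otherwise it merges the $B$ nodes $(b+i\ell/B,\ell/B)$, $0\le i<B$. We use $\kappa=B$, so every node has at most $4B^5+1\le B^6\le2^B$ colours.
- For each $\ell=d/B^2,2d/B^2,4d/B^2,\dots,d/(2B)$, take the $B$ nodes of size $\ell$ that partition the leaves in $[d-2B\ell,d-B\ell)$. The root merges these $B\log B$ nodes at depth $d$, with $\kappa=6\log B$.

The root has at most $145B(\log B)^3$ colours and lies above all leaves $0\le b<d-d/B$.

A leaf $b$ or node $(b,\ell)$ has period $P=2^{-b}$. Let $N$ be the number of its cells in this period, so $N=2^B$ or $N=2^{2\ell}$. Its parent is deeper by at least $B(B-1)$ or $(B-1)\ell$, respectively. Let $R$ be the number of runs of the parent in one of its cells. Since $q\le2B^5\le N$, we have

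$$R\ge N^{(B-1)/2}/q\ge N^{B/4}.\tag{3.6}$$

**Step 2: a flat kernel for a leaf.** Fix $\lambda$, write $\Lambda=2^b$, and put $M=2^B$ and $\tau=1/(M\Lambda)$. The function

$$g(x)=e(\lambda x)+\frac\lambda{\Lambda-\lambda}e((\lambda-\Lambda)x)$$

satisfies $g'=0$ on $\mathbb Z/\Lambda$ and $|g''|\le4\pi^2\lambda\Lambda$. Set $g_j=g(j\tau)$, except that $g_{kM\pm1}=g(kM\tau)$ for all integers $k$. Let $G$ be the piecewise bilinear function with $G(i\tau,j\tau)=g_{i-j}$. It is flat for the leaf $b$.

The sequence $e(-\lambda j\tau)(g_j-g(j\tau))$ has period $M$. It has at most two nonzero entries per period, each of modulus at most $M^{-2}$. Thus $g_j-g(j\tau)$ is a combination of $M$ sequences $e(\omega j\tau)$, with integers $|\omega|\le1/\tau$ and coefficients of modulus at most $2M^{-3}$.

The piecewise linear interpolant $f_\omega$ of $e(\omega x)$ has Fourier coefficients

$$\frac{\sin^2\pi\omega\tau}{\pi^2(\omega\tau+k)^2}$$

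at the frequencies $\omega+k/\tau$, and these sum to one. Consequently $\|f_\omega\|_\lambda\le KM^{1-\nu}/\nu$ for $|\omega|\le1/\tau$. For $|\omega|\le\Lambda$ we also get $\|f_\omega-e(\omega\,\cdot)\|_\lambda\le KM^{-1-\nu}/\nu$. The bilinear interpolant of $e(\omega(x-y))$ is $f_\omega(x)\overline{f_\omega(y)}$. Hence

$$\|G-g(x-y)\|_\lambda\le K\nu^{-2}M^{-2\nu}=K(\log B)^{-2}.\tag{3.7}$$

With $P=2^{-b}$, we also have

$$G(x+P,y)=e(\lambda P)G(x,y),\qquad G(x,y+P)=e(-\lambda P)G(x,y).\tag{3.8}$$

**Step 3: passing to the parent.** Let $c_i$ be a non-root colouring on the path from the leaf $b$ to the root, with parameters $P,N,R$. Then $P\lambda\ge2^{-9}$. Suppose $G$ is flat for $c_i$, is bilinear on products of its cells $I_\alpha$, and satisfies (3.8). We construct a flat kernel $G'$ for the parent.

A position $(i,j,j')$ *separates* two $c_i$-colours if they differ in bit $j$ or bit $j'$. Choose a position $\pi(\alpha,\beta)$ that separates the colour of $I_\alpha$ from each of the colours of $I_{\beta-1},I_\beta$ that differs from it. Make this choice depend only on the three colours.

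The *staircase* of a position on $I_\alpha$ is the continuous function rising from 0 to 1 with a common constant slope on the fine cells in that position, and with slope zero elsewhere. On $I_\alpha\times I_\beta$, let $X_0,X_1$ be the staircases in $x$ for $\pi(\alpha,\beta),\pi(\alpha,\beta+1)$. Let $Y_0,Y_1$ be those in $y$ for $\pi(\beta,\alpha),\pi(\beta,\alpha+1)$. Write $G=\mathcal B(X,Y)$ in affine coordinates $X,Y\in[0,1]$, with corner values $G_{00},G_{10},G_{01},G_{11}$. Define the Coons interpolant

$$G'=\mathcal B(X_0,Y_0)+(G_{11}-G_{01})(X_1-X_0)Y_0+(G_{11}-G_{10})X_0(Y_1-Y_0).$$

On the bottom, top, left and right sides, $G'$ interpolates the corner values by $X_0,X_1,Y_0,Y_1$, respectively. Neighbouring squares therefore agree on their common sides. The function $G'$ is bilinear on products of fine cells. It satisfies (3.8) for $P$, and hence also for the parent's period.

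To check flatness, take equally coloured fine cells in $I_\alpha$ and $I_\beta$. If $I_\alpha,I_\beta$ have the same $c_i$-colour, the four corner values coincide and $G'$ is constant. Otherwise, all four chosen positions separate their colours. The two fine cells then occupy none of these positions, so all four staircases are constant on them.

We now estimate $G'-G$. Put $\phi_a=X_a-X$ and $\psi_a=Y_a-Y$, extended by zero outside their cells. On the square, $G'-G$ equals

$$(G_{10}-G_{00})\phi_0(1-Y)+(G_{11}-G_{01})\phi_1Y+(G_{01}-G_{00})(1-X)\psi_0+(G_{11}-G_{10})X\psi_1$$

plus terms $\phi_a\psi_{a'}$ with coefficients of modulus at most $K\|G\|_\infty$. The affine factors from adjacent squares join into hat functions. By (3.8), $G'-G$ is thus a sum of at most $KN^2$ products $f^+(x)\tilde f^-(y)$, with coefficients of modulus at most $K\|G\|_\infty$. Here

$$f^\pm(x)=\sum_{k\in\mathbb Z}e(\pm\lambda kP)f(x-kP).$$

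Each of $f,\tilde f$ is a hat function or a sawtooth $\phi_a,\psi_a$, and at least one of them is a sawtooth. The Fourier coefficients of $f^\pm$ are supported on $\pm\lambda+\mathbb Z/P$, where they equal $P^{-1}$ times the Fourier transform of $f$.

A sawtooth consists of $R$ translates of one tooth, with spacing $h=P/(NR)$. The tooth has height at most $1/R$, and its slope has total variation at most $4q/(Rh)$. Its Fourier transform is therefore bounded by

$$\frac{Kqh}{R(1+h^2\xi^2)}.$$

The translates contribute the factor $\sum_{k=0}^{R-1}e(-kh\xi)$, whose modulus is at most $\min\{R,\operatorname{dist}(h\xi,\mathbb Z)^{-1}\}$. These moduli sum to at most $KNR\log(2R)$ over any $NR$ consecutive frequencies in the support. Also $w(\xi)\le K[NR(1+h|\xi|)]^{1-\nu}$. Summing over unit intervals of $h\xi$ gives

$$\|f^\pm\|_\lambda\le Kq\nu^{-1}NR^{-\nu}\log(2R)\le Kq\nu^{-2}NR^{-\nu/2}\le N^2R^{-\nu/2}.$$

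The last step uses $q\le2B^5$ and $N\ge2^B$. The same calculation with $R=q=1$ bounds the norm for a hat function by $N^2$. By (3.6), for large $B$,

$$\|G'-G\|_\lambda\le N^7R^{-\nu/2}\|G\|_\infty\le N^{7-(\log B)/8}\|G\|_\infty\le\|G\|_\infty/N.\tag{3.9}$$

**Step 4: reaching the root.** Apply Step 3 along the whole path. The numbers $N$ start at $2^B$ and at least double at each step. By (3.9), the supremum norms stay bounded and the total change has norm at most $K2^{-B}$. Take the real part and symmetrize. These operations preserve flatness and do not increase the error norm. Together with (3.7), this proves (3.5) for large $B$. □

**Lemma 3.4** *Put $\delta=3\nu$. For arbitrarily large $n$, there is a polygon $z_0,\dots,z_n$ whose edges have at most $145B(\log B)^3$ colours, with the following properties.*

*(i) All $z_j$ have the same norm, and*

$$z_j=(\cos\vartheta_j,\sin\vartheta_j,50^{-1/2},\zeta_j),\qquad\vartheta_j=\frac{3\pi j}{8n},\qquad\|\zeta_j\|^2\le\frac1{50}.$$

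*(ii) There are vectors $f_j,g_i$, of squared norm at most $n^{\delta-2}$, such that*

$$\langle z_j-z_{j-1},z_i\rangle=\langle f_j,g_i\rangle$$

*whenever $z_i$ is an endpoint of an edge with the same colour as $[z_{j-1},z_j]$.*

*Proof.* Use Lemma 3.3. For a finitely supported real measure $\sigma$,

$$\Big|\iint D_\lambda\,d\sigma\,d\sigma\Big|\le\frac12\sum_{\xi,\xi'}|\hat D_\lambda(\xi,\xi')|\Big(\frac{w(\xi')}{w(\xi)}|\hat\sigma(\xi)|^2+\frac{w(\xi)}{w(\xi')}|\hat\sigma(\xi')|^2\Big).$$

Since $|\hat\sigma(\xi)|^2=\iint\Phi_\xi\,d\sigma\,d\sigma$, there are numbers $a_{\lambda\xi}\ge0$, $\xi\ge0$, such that $D_\lambda+\sum_\xi a_{\lambda\xi}\Phi_\xi$ is positive and

$$\sum_\xi a_{\lambda\xi}(1+\xi/\lambda)^{2-2\nu}\le1/400.\tag{3.10}$$

By (3.5),

$$G_\lambda+\sum_\xi a_{\lambda\xi}\Phi_\xi=\Phi_\lambda+Q_\lambda,\tag{3.11}$$

where $Q_\lambda$ is positive and $Q_\lambda(x,x)\le1/255+2/400<1/100$.

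Consider the finite system

$$b_\xi=\mathbf 1_{\{\xi=1\}}+\sum_{\lambda=1}^{\lambda_*}b_\lambda a_{\lambda\xi},\qquad1\le\xi\le\lambda_*.$$

By (3.10), its Neumann series converges to a nonnegative solution with $\sum b_\lambda\lambda^{2-2\nu}\le2$. Multiply (3.11) by $b_\lambda$ and sum. The frequencies from 1 to $\lambda_*$ cancel, except for one copy of $\Phi_1$. Constants are flat, so we obtain

$$\Phi_1+\frac1{50}+Q=G+\sum_{\xi>\lambda_*}a_\xi\Phi_\xi.\tag{3.12}$$

Here $G$ is flat, $Q$ is positive with $Q(x,x)\le1/50$, and $a_\xi=\sum_\lambda b_\lambda a_{\lambda\xi}$. By (3.10), $\sum a_\xi\xi^{2-2\nu}\le1/200$. Hence

$$2\pi\sum_{\xi>\lambda_*}a_\xi\xi\le\lambda_*^{-(1-2\nu)}\le2^{-(1-\delta)d}.\tag{3.13}$$

Take $n=3\cdot2^{d-4}$ and $x_j=j2^{-d}$. Choose $\zeta_j$ with Gram matrix $Q(x_i,x_j)$, define $z_j$ as in (i), and give $[z_{j-1},z_j]$ the colour of $[x_{j-1},x_j]$. The Gram kernel of the $z_j$ is (3.12). A flat kernel is constant along the diagonal, so all the norms agree.

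The flat term contributes nothing to the inner products in (ii). Identify $\mathbb C$ with $\mathbb R^2$, put $\omega_\xi=2\pi\xi2^{-d}$, and take

$$f_j=\Big(\sqrt{a_\xi/\omega_\xi}\,\big(e(\xi x_j)-e(\xi x_{j-1})\big)\Big)_{\xi>\lambda_*},\qquad g_i=\big(\sqrt{a_\xi\omega_\xi}\,e(\xi x_i)\big)_{\xi>\lambda_*}.$$

These have the required inner products. By (3.13), their squared norms are at most $2^{-(2-\delta)d}\le n^{\delta-2}$. □

From (i) we record that

$$1\le\|z_j\|^2\le1.04,\qquad\langle z_i,z_j\rangle\ge1/3,\qquad\langle z_0,z_n\rangle\le0.43.\tag{3.14}$$

The counterexample uses the following condition, which holds for $t_k=(k+2)^{-a}$ with $0<a\le1$:

(t′) $0\le1/t_{k+1}-1/t_k\le b_0$ for some constant $b_0$.

**Theorem 3.5** *There are absolute constants $K$ and $m_0$ with the following property. Let $m\ge m_0$ and $\beta=1+K(\log m)^4/m$. Suppose that* (t) *and* (t′) *hold and that $s_k\ge t_k^{-\beta}$ for all large $k$. Then there exist closed convex sets $C_1,\dots,C_m\subset\ell^2$ containing $0$, a point $u$, and blocks $L_j^k$ such that, for $F=I-u$, no sequence generated by the main scheme converges weakly to $p_*$. This holds for all starting points and all admissible $\theta_k,\alpha_k,\mu_k$.*

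*Proof.* **Step 1: a family of closed polygons.** We chain turns in successive new directions, as in [9, 12, 14]. Fix one admissible value of $B$, with corresponding exponent $\delta_0<1$. For the $a$-th *stage*, $a\ge1$, take a polygon from Lemma 3.4 with $n_a$ edges, where $\sum_a3n_a^{\delta_0-1}\le\ln2$. Replace its vertices by

$$\tilde z_j=(1+3n_a^{\delta_0-2})^jz_j.$$

By (ii) and (3.14), $\langle\tilde z_j-\tilde z_{j-1},y\rangle\ge0$ for every point $y$ on an edge of the same colour in that stage.

Rescale the stages and join them by Lemma 2.4 in a space $V$. Stage $a$ then runs from $h_a$ to $h_{a+1}$, with $\|h_1\|=1$, and all vertices have norm at most 2. Add the residue of $a$ modulo 3 to each colour, so that different stages sharing a colour are orthogonal.

For even $J\ge4$, let $\Pi_J$ go straight from $0$ to $h_1$, follow the stages to $h_J$, and return straight to $0$. Give all the first edges one new colour and all the return edges another. Add at most two edges $[0,0]$, with the colour of the first edge, so that the number $M_J$ of edges is divisible by 3. The total number of colours is an absolute constant.

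Different return edges are orthogonal. Thus, for equally coloured edges $[w,w']$ and $S$ of these polygons,

$$\langle w'-w,y\rangle\ge0\quad\forall y\in S,\tag{3.15}$$

unless they are the same return edge.

**Step 2: lifting the polygons.** Now let $B$ be any admissible value, with exponent $\delta$. For each $J$, take a polygon $z_0,\dots,z_n$ from Lemma 3.4, where $n=n(J)$ will be chosen in Step 4. Subdivide each edge $[w,w']$ of $\Pi_J$ at the points

$$w_j=w+\frac{\sin\vartheta_j}{\sin(3\pi/8)}(w'-w).$$

By (i), $w_j=Az_j$ for a linear map $A$ with $\|A\|^2\le200+19<400$. Put $v_j=(400I-A^*A)^{1/2}z_j$. Then

$$\langle w_i,w_j\rangle+\langle v_i,v_j\rangle=400\langle z_i,z_j\rangle.\tag{3.16}$$

By (3.14), $\|v_j\|^2\ge396$ and $|\langle v_0,v_n\rangle|\le176$. The norms of the auxiliary vectors $v_j$ agree where consecutive edges meet. Lemma 2.4 therefore joins these auxiliary polygons cyclically in a space $H_J$.

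The points $(w_j,v_j)$ form a closed polygon $\widetilde\Pi_J$ with $M_Jn$ edges. It lies in the ball of radius 21 in $H=V\oplus\bigoplus_JH_J\cong\ell^2$. Colour each of its edges by a triple: the colour of the underlying edge of $\Pi_J$, the number of that edge modulo 3, and its own colour from Lemma 3.4. This uses at most $K_1B(\log B)^3$ colours, with $K_1$ absolute.

Let $[z,z']$ be an edge of $\widetilde\Pi_J$, and let $y$ be an endpoint of an equally coloured edge of any lifted polygon. We claim that

$$\langle z'-z,y\rangle\ge-400n^{\delta-2},\qquad\langle z'-z,z'\rangle\le400n^{\delta-2}.\tag{3.17}$$

The second inequality follows from (3.16) and (ii). So does the first if both edges lie over the same edge of the same $\Pi_J$. In all other cases their auxiliary components are orthogonal. The $V$-component of $z'-z$ is a nonnegative multiple of $w'-w$, so (3.15) proves the claim.

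Given large $m$, choose the largest power of two $B$ with $K_1B(\log B)^3\le m$. Then $\delta=O((\log m)^4/m)$. We fix the constant in the theorem so that

$$1/\beta<1-\delta.\tag{3.18}$$

**Step 3: the sets.** Once the numbers $n(J)$ are chosen, keep an infinite family of indices $J$ for which the $\widetilde\Pi_J$ use the same set of colours. For each of these colours, take the closed convex hull of $0$ and all retained edges of that colour. Add copies of $H$ to obtain exactly $m$ sets.

Put $u=h_1$. A set whose colour occurs over the return edges is orthogonal to $u$. Hence $C\perp u$, and $p_*=P_Cu=0$.

Let $\bar x_J$ be the vertex of $\widetilde\Pi_J$ above the end $h_1$ of the first edge of $\Pi_J$. Then $\bar x_J-u\in H_J$. Let $S_J$ be the product of the $M_Jn$ projections prescribed by the colours in one circuit from $\bar x_J$. By (3.17), Lemma 2.3 applies to every edge with $e=800n^{\delta-2}$. Therefore

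$$\|S_Jx-\bar x_J\|^2\le\|x-\bar x_J\|^2+1600M_Jn^{\delta-1}\quad\forall x\in H.\tag{3.19}$$

**Step 4: the blocks.** Let $k_J$ be the first index with $t_k^{-\beta}\ge M_Jn$, and put

$$W_J=\{k:k_J\le k<k_J+1/t_{k_J}\}.$$

For large $n$, condition (t′) gives

$$\sum_{k\in W_J}t_k\ge\frac1{1+b_0},\qquad\frac1{t_k}\le(1+b_0)\big((M_Jn)^{1/\beta}+b_0\big)\quad(k\in W_J).$$

The number $M_J$ does not depend on $n$. By (3.18), we can choose the $n(J)$ successively so that the $W_J$ are disjoint and

$$M_Jn^{\delta-1}\le t_k/J,\qquad M_Jn\le s_k\qquad(k\in W_J).$$

For $k\in W_J$, use singleton blocks in the order of $S_J$, and repeat the last one to reach exactly $s_k$ blocks. Add the indices of the copies of $H$ to the first block. These blocks cover $L$ and give $y^k=S_Ju^k$. In all other iterations, let every block be $L$.

**Step 5: failure of convergence.** The iterates are bounded, as shown in the proof of Theorem 3.2. For large $k$, the point $x^{k+1}$ is a convex combination of $x^k,y^k,u$, with weight $\gamma_k$ on $u$. For a fixed $J$, put

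$$\Delta_k=\|x^k-\bar x_J\|^2-\|u-\bar x_J\|^2=1+\|x^k\|^2-2\langle x^k,\bar x_J\rangle.$$

By (3.19) and St.1,

$$\Delta_{k+1}\le(1-\gamma_k)\Delta_k+o(t_k),$$

uniformly for $k\in W_J$ as $J\to\infty$.

Suppose $x^k\to0$ in norm. Then $\Delta_k,\Delta_{k+1}\to1$ uniformly for $k\in W_J$. Summing the last inequality gives $\sum_{k\in W_J}\gamma_k\to0$, which contradicts Step 4.

Finally, suppose $x^k\rightharpoonup0$. Then $v^k\rightharpoonup0$, since under (3.1) we have $y^k-x^{k+1}\to0$. By (3.4) and Lemma 2.2, $x^k\to0$ in norm, which we have just excluded. □

**Remark 2.** Theorems 3.2 and 3.5 prove (1.2). On the very same sets, every fixed number of blocks gives strong convergence. The failure is caused by making more feasibility steps, in an unfavourable order.

## 4. Applications

The exponent in Lemma 3.1 is nearly optimal even for linear subspaces. This gives a quantitative form of the turning phenomenon of [11, 12, 14].

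**Theorem 4.1** *For every sufficiently large $m$, there are arbitrarily large $s$ with the following property. There exist $m$ subspaces of a Euclidean space, depending on $s$, and a sequence $x_0,\dots,x_s$ of successive orthogonal projections onto them, such that*

$$\|x_0\|=1,\qquad\|x_s-x_0\|\ge1,\qquad1-\|x_s\|^2\le32s^{-1+K(\log m)^4/m}.$$

*Conversely, the first two conditions always force $1-\|x_s\|^2\ge s^{-1+2/(m+1)}/K_m'$.*

*Proof.* For subspaces $E=\|x_0\|^2-\|x_s\|^2$, so the converse is Lemma 3.1.

Take the largest power of two $B$ with $145B(\log B)^3+1\le m$, and use Lemma 3.4. Let $Z$ be the span of the $z_j$, and $Z'$ the span of the $f_j,g_j$. In $Z\oplus Z'$, associate with each colour the span of those $(z_j,g_j)$ for which $[z_{j-1},z_j]$ has that colour. Let $Q_j$ project onto the subspace associated with edge $j$, and let $Q_0$ project onto $Z\oplus\{0\}$. By (ii), $Q_j(z_j-z_{j-1},-f_j)=0$.

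Put $y_0=z_0$ and $(y_j,0)=Q_0Q_j(y_{j-1},0)$. Write $e_j=y_j-z_j$ and $r_j=(e_{j-1},-f_j-g_j)$. Then

$$(y_{j-1},0)=(z_j,g_j)-(z_j-z_{j-1},-f_j)+r_j.$$

Hence $(e_j,0)=Q_0Q_jr_j$, and

$$\|e_j\|^2+\|(I-Q_j)r_j\|^2+\|(I-Q_0)Q_jr_j\|^2\le\|e_{j-1}\|^2+4n^{\delta-2}.\tag{4.1}$$

The two steps made for edge $j$ are

$$(z_j-z_{j-1},-f_j)-(I-Q_j)r_j\quad\text{and}\quad-(0,g_j)-(I-Q_0)Q_jr_j.$$

Property (ii) also gives $\|z_j-z_{j-1}\|^2\le2n^{\delta-2}$. Summing (4.1), we obtain $E\le16n^{\delta-1}$ and $\|e_n\|^2\le4n^{\delta-1}$.

By (i), $\|z_n-z_0\|\ge2\sin(3\pi/16)>1.11$ and $1\le\|z_0\|\le1.02$. Dividing by $\|z_0\|$ and taking $s=2n$ large proves the theorem. □

The experiments in [2] use the relaxed projections $T_i=(I+P_i)/2$. The counterexample extends to them.

**Corollary 4.2** *Theorem 3.5 remains true when $P_i$ is replaced by $T_i$ in St.2.*

*Proof.* We have $T_i^jx=P_ix+2^{-j}(x-P_ix)$. Repeat each block of Step 4 at least $j=\lceil3\log(M_Jn)\rceil$ times, and define $k_J$ using $jM_Jn$ in place of $M_Jn$. The strict inequality (3.18) absorbs this logarithmic factor.

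On bounded sets, the resulting product differs from $S_J$ by $O((M_Jn)^{-2})=o(t_k)$. Boundedness of the iterates, and (3.4) without the term $E_k$, require only quasi-nonexpansiveness. Step 5 therefore applies unchanged. □

## 5. Conclusion

For metric projections onto $m$ sets, the fixed number of blocks in the schemes of [2] can be replaced by $o(t_k^{-1-2/(m-1)})$, still without any regularity assumption on the sets. For large $m$ and parameters satisfying (t) and (t′), the term $2/(m-1)$ cannot be improved by more than a factor $O((\log m)^4)$. We have not closed this logarithmic gap. The constant $m_0$ given by the proof is very large, and the critical growth for small $m$ is not determined here.
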